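# How fast may the preconditioner change in the spectral gradient method?

Claude

*Autonomous unpublished manuscript*

The preconditioned spectral gradient method computes a steplength with one preconditioner and applies it with the next. We determine how much the preconditioner may vary when the method is used without line search on a strictly convex quadratic, assuming that all preconditioned Hessians have their spectra in $[1,\kappa]$. Every such run converges if and only if $\kappa<(3+\sqrt5)/2$. For large $\kappa$ and dimension $n\geq4$, the largest safe $\ell^p$ mean of the relative change per iteration has order $\kappa^{-1/2-1/p}$ for $1\leq p\leq2$, and order $\kappa^{-1}$ for $p\geq2$. The shortest safe interval between arbitrary changes has order $\kappa\log\kappa$. The constants in these bounds are absolute. In each fixed dimension $n\geq3$, the largest safe deviation from a fixed preconditioner has order $\kappa^{-1/2}$.

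**Keywords:** spectral gradient method, Barzilai–Borwein method, variable preconditioning, inexact preconditioning

**AMS subject classification:** 65F08, 65K05, 90C20

## 1. Introduction

Our setting is the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12(x-x^*)^tA(x-x^*),$$

where $A$ is symmetric and positive definite (SPD). With $g_k=\nabla f(x_k)$, the preconditioned spectral gradient (PSG) iteration [4,8] is

$$G_kz_k=-g_k,\qquad x_{k+1}=x_k+\lambda_kz_k,\qquad \lambda_{k+1}=-\lambda_k\frac{z_k^tg_k}{z_k^t(g_{k+1}-g_k)}. \tag{1}$$

Luengo, Raydan, Glunt and Hayden [8] allow a new matrix $G_k$ at each iteration, and they enforce convergence with a nonmonotone line search. The steplength $\lambda_{k+1}$, however, measures curvature relative to $G_k$, while it multiplies a direction built from $G_{k+1}$. We ask how different these matrices may be before the spectral steplength itself stops working.

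For a constant preconditioner, (1) is the method of Barzilai and Borwein [1] in other variables, and no line search is needed [9,10]. Dai and Liao [3] proved R-linear convergence, and Li and Sun [7] obtained an explicit factor. Recently, Yang and Yuan found the sharp worst-case factor [12] and a Lyapunov function built from the two extreme spectral projectors [13]. These results concern a fixed metric and do not identify the admissible size of its variation.

Variable preconditioning has been analyzed for methods with exact line searches. Steepest descent and flexible conjugate gradients reduce the error by the factor $(\kappa-1)/(\kappa+1)$ per step however the preconditioner varies, if $\kappa$ bounds the preconditioned condition numbers; see Golub and Ye [5] and Knyazev and Lashuk [6]. We show that (1) behaves very differently. To our knowledge, the corresponding thresholds have not been studied.

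Call a run of (1) *admissible* if the $G_k$ are SPD and

$$G_k\preceq A\preceq\kappa G_k\quad\text{for all }k,\qquad 1/\kappa\leq\lambda_0\leq1. \tag{2}$$

Up to one common scale factor, the condition on $G_k$ is the uniform positive definiteness of [8, lemma 2.1], measured relative to $A$. A run *converges* if it terminates at $x^*$ or $f(x_k)\to0$ R-linearly. It *diverges* if $f(x_k)$ is unbounded.

Let $\operatorname{dist}(G,G')$ be the least $\delta\geq0$ such that $G\preceq(1+\delta)G'$ and $G'\preceq(1+\delta)G$. We measure the speed of the preconditioner by

$$\delta_k=\operatorname{dist}(G_k,G_{k+1}),\qquad \sigma_p=\limsup_{k\to\infty}\Big(\frac1k\sum_{j<k}\delta_j^p\Big)^{1/p},\qquad \sigma_\infty=\limsup_{k\to\infty}\delta_k .$$

Table 1 collects our results. In its last four rows, $\kappa\geq2$ for convergence, $\kappa$ is sufficiently large for divergence, and $C$ is an absolute constant.

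**Table 1.** Thresholds for admissible runs on quadratics, without line search.

| Restriction on $\{G_k\}$ | Every run converges if | Some run diverges with |
|---|---|---|
| none | $\kappa<(3+\sqrt5)/2$ | any $\kappa>(3+\sqrt5)/2$ |
| speed, $1\leq p\leq2$ | $\sigma_p\leq\kappa^{-1/2-1/p}/64$ | $\sigma_p\leq C\kappa^{-1/2-1/p}$, $n\geq3$ |
| speed, $2\leq p\leq\infty$ | $\sigma_p\leq\kappa^{-1}/64$ | $\sigma_p\leq C\kappa^{-1}$, $n\geq4$ |
| changes at least $T$ iterations apart | $T\geq64\kappa\log\kappa$ | $T=\lfloor\frac15\kappa\log\kappa\rfloor$, $n\geq2$ |
| within $\varepsilon$ of a fixed $G$ satisfying (2) | $\varepsilon\leq31^{-n-1}\kappa^{-1/2}$ | $\varepsilon\leq C\kappa^{-1/2}$, $n\geq3$ |

The change of exponent at $p=2$ reflects two different ways to fail. A few small changes suffice if they are timed to a peak of the nonmonotone error. A much slower drift also suffices if the iteration is held at short steplengths while two eigenvalues exchange places.

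Section 2 treats unrestricted preconditioners. The narrow range of $\kappa$ found there leads to section 3, where we prove convergence under restricted variation. The matching divergent runs are constructed in section 4.

## 2. Basic iteration

Put $u_k=A^{1/2}(x_k-x^*)$ and $B_k=A^{1/2}G_k^{-1}A^{1/2}$. Then $f(x_k)=\frac12\|u_k\|^2$, and (1) becomes

$$u_{k+1}=(I-\lambda_kB_k)u_k,\qquad \lambda_{k+1}=\frac{u_k^tB_ku_k}{\|B_ku_k\|^2}. \tag{3}$$

Condition (2) gives $I\preceq B_k\preceq\kappa I$, and hence $\lambda_k\in[1/\kappa,1]$ for all $k$. Since dist is invariant under inversion and congruence, $\delta_k=\operatorname{dist}(B_k,B_{k+1})$.

For one step with matrix $B$, from a vector $u\neq0$ and a steplength $s$, we write

$$m_j=u^tB^ju,\qquad u'=(I-sB)u,\qquad r=m_1/m_2 .$$

The Cauchy–Schwarz inequality gives

$$r\leq m_0/m_1\leq m_{-1}/m_0,\qquad r\|Bu\|\leq\|u\|. \tag{4}$$

**Theorem 2.1.** Let $\rho=(\kappa-1)/\sqrt\kappa$. Every admissible run satisfies $f(x_k)\leq\kappa\rho^{2k}f(x_0)$, and some admissible run with $x_0\ne x^*$ satisfies $f(x_k)=\rho^{2k}f(x_0)$ for all even $k$. Hence all admissible runs converge if and only if $\kappa<(3+\sqrt5)/2$.

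*Proof.* The eigenvalues $t$ of $sB$ lie in $[1/\kappa,\kappa]$, where $(1-t)^2\leq\rho^2t$. Thus $\|u'\|^2\leq\rho^2sm_1$, and (4) yields $r\|u'\|^2\leq\rho^2s\|u\|^2$. Iterating proves the bound.

For the second claim, take $\lambda_0=1/\kappa$, with $B_k=I$ for even $k$ and $B_k=\kappa I$ for odd $k$. Then $u_{k+2}=-\rho^2u_k$. Finally, $\rho<1$ is equivalent to $\kappa^2-3\kappa+1<0$. □

The line search of [8] prevents divergence, but it does not remove this effect. Let $\gamma\leq1/2$ be its sufficient decrease parameter, let its memory be $M\geq1$, and choose $\kappa$ in the last example so that $\rho^2=1-\gamma$. The inequalities

$$(1-1/\kappa)^2\leq1-2\gamma/\kappa,\qquad \rho^4\leq1-2\gamma\rho^2$$

show that the even and the odd trial steps, respectively, are all accepted. With the value $\gamma=10^{-4}$ used in [8], each tenfold reduction of $f$ then takes about 23,000 iterations. Yet every search direction is a multiple of the Newton direction, and $\kappa<2.62$.

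## 3. Robustness under restricted variation

Throughout this section $\kappa\geq2$. We need a measure of progress that depends mildly on the preconditioner. Define

$$V(u,s,B)=\big\|B^{-1}u-\tfrac35su\big\|^2+\tfrac{21}{25}s^2\|u\|^2=m_{-2}-\tfrac65sm_{-1}+\tfrac65s^2m_0 .$$

The leading term $m_{-2}$ is the squared norm that Raydan and Svaiter [11] used for the Cauchy–Barzilai–Borwein method. The other terms account for the delayed steplength.

**Lemma 3.1.** For $s>0$, we have $V(u',r,B)\leq V(u,s,B)-\frac15(sm_{-1}+s^2m_0)$.

*Proof.* The moments of $u'$ are $m_j'=m_j-2sm_{j+1}+s^2m_{j+2}$. Substituting them and using $rm_2=m_1$, we find

$$V(u,s,B)-V(u',r,B)=\tfrac15(sm_{-1}+s^2m_0)+\tfrac35s(m_{-1}-4rm_0+4r^2m_1)+\tfrac65r(m_{-1}-rm_0).$$

The second bracket equals $\|B^{-1/2}(I-2rB)u\|^2$, and the third is nonnegative by (4). □

The next theorem shows that the changes of the preconditioner enter only through their squares.

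**Theorem 3.1.** Every admissible run satisfies

$$f(x_k)\leq2\kappa^2\Big(1-\frac1{10\kappa}\Big)^k\prod_{j<k}\big(1+10\kappa\delta_j^2\big)\,f(x_0). \tag{5}$$

*Proof.* Let $V_k=V(u_k,\lambda_k,B_k)$. Take $(u,s,B)=(u_k,\lambda_k,B_k)$ and put $X=sm_{-1}+s^2m_0$. Since $s\geq1/\kappa$ and $I\preceq B\preceq\kappa I$,

$$V_k\leq m_{-1}+\tfrac65s^2m_0\leq\kappa X,\qquad m'_{-1}\leq m_{-1}+s^2m_1\leq\kappa X .$$

We can write $B_{k+1}^{-1}-B^{-1}=B^{-1/2}\Delta B^{-1/2}$ with $\|\Delta\|\leq\delta_k$. Therefore $\|(B_{k+1}^{-1}-B^{-1})u'\|\leq\delta_k(m'_{-1})^{1/2}$. The triangle inequality, applied to the first expression for $V$, gives

$$V_{k+1}^{1/2}\leq V(u',r,B)^{1/2}+\delta_k(m'_{-1})^{1/2}.$$

By the Cauchy–Schwarz inequality and lemma 3.1,

$$\frac{V_{k+1}}{1+10\kappa\delta_k^2}\leq V(u',r,B)+\frac{m'_{-1}}{10\kappa}\leq V_k-\frac X{10}\leq\Big(1-\frac1{10\kappa}\Big)V_k .$$

Moreover, $V_k\geq\frac{21}{25}\kappa^{-2}\|u_k\|^2$. Also $V_0\leq\frac65\|u_0\|^2$, because the convex function $t^2-\frac65st+\frac65s^2$ is at most $\frac65$ at the vertices of $[0,1]^2$. These estimates give (5). □

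**Corollary 3.1.** An admissible run converges under any one of the following conditions:

(i) $\sigma_p\leq\kappa^{-1}/64$ for some $p\in[2,\infty]$;

(ii) $\sigma_p\leq\kappa^{-1/2-1/p}/64$ for some $p\in[1,2]$;

(iii) successive changes of $G_k$ are at least $64\kappa\log\kappa$ iterations apart.

*Proof.* Let $S=\limsup_k k^{-1}\sum_{j<k}\log(1+10\kappa\delta_j^2)$. By (5), it suffices to show that $S<1/(10\kappa)$.

In case (i), this follows from $S\leq10\kappa\sigma_2^2$ and $\sigma_2\leq\sigma_p$.

In case (ii), the inequality $(1+t^2)^{p/2}\leq1+t^p$ gives $\log(1+t^2)\leq2t^p$. Hence $S\leq2(\sqrt{10}/64)^p/\kappa<1/(10\kappa)$.

In case (iii), condition (2) gives $\delta_j\leq\kappa-1$. Each change therefore contributes at most $\log(10\kappa^3)<6.4\log\kappa$ to the sum. □

Faster variation is allowed if all the matrices stay near a fixed one. The proof puts the induction over eigenspaces of [3,10] into the form of a weighted norm.

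**Theorem 3.2.** Let $G\preceq A\preceq\kappa G$, and let $G^{-1}A$ have $d$ distinct eigenvalues. Every admissible run with $\operatorname{dist}(G_k,G)\leq31^{-d-1}\kappa^{-1/2}$ for all $k$ converges.

*Proof.* Let $B=A^{1/2}G^{-1}A^{1/2}$ have eigenvalues $\eta_1<\dots<\eta_d$ and spectral projectors $P_i$. Define

$$\chi(t)=|1-t|+t/4,\qquad W(u,s)=\sum_{i=1}^d31^{-i}\eta_i^{-1}\chi(s\eta_i)\|P_iu\| .$$

Take $(u,s)=(u_k,\lambda_k)$, and let $(u',r)$ be the result of a step with the fixed matrix $B$. We first prove that

$$W(u',r)\leq W(u,s)-31^{-d}(r+s)\|u\|/36. \tag{6}$$

Put $a_i=\|P_iu\|$ and $\tau_i=r\eta_i$. Let $j$ be the last index with $\tau_j\leq3/2$, which exists because $\tau_1\leq1$. Set $a=(\sum_{i\leq j}a_i^2)^{1/2}$.

For $0\leq\tau\leq3/2$ we have $\chi(\tau)\leq1-\tau/12$. Consequently, for $t\geq0$,

$$\chi(t)-\chi(\tau)|1-t|\geq t/4+\tau(1-t)/12\geq(t+\tau)/12 .$$

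Thus the terms of $W$ with $i\leq j$ decrease in total by at least $31^{-j}(r+s)a/12$.

The definition of $r$ says that $\sum_i\tau_i(1-\tau_i)a_i^2=0$. Here $\tau_i(1-\tau_i)\leq1/4$ always, and $\tau_i(\tau_i-1)\geq\tau_i^2/3$ for $i>j$. It follows that $\sum_{i>j}\tau_i^2a_i^2\leq\frac34a^2$. In particular, $\|u\|\leq\frac32a$, and for $i>j$,

$$\eta_i^{-1}\chi(\tau_i)|1-s\eta_i|a_i\leq\tfrac54(r+s\tau_i)a_i\leq\tfrac54(r+s)a .$$

So the terms of $W(u',r)$ with $i>j$ add up to at most $31^{-j}(r+s)a/24$. This proves (6).

Now let $h=(B_k-B)u$ and $\omega=31^{-d-1}$. Since $B_k-B=B^{1/2}\Delta B^{1/2}$ with $\|\Delta\|\leq\omega\kappa^{-1/2}$,

$$\|h\|\leq\omega\|Bu\|,\qquad\|B^{-1}h\|\leq\omega\|u\|,\qquad|u^th|\leq\omega m_1 .$$

The true step gives $u_{k+1}=u'-sh$ and $\lambda_{k+1}=(m_1+u^th)/\|Bu+h\|^2$, so $|\lambda_{k+1}-r|\leq4\omega r$.

The function $W(y,t)$ is a norm in $y$, bounded by $\frac1{30}(\|B^{-1}y\|+\frac54t\|y\|)$. It is Lipschitz in $t$ with constant $\|y\|/24$. By (4), $r\|u'\|\leq(r+s)\|u\|$ and $\lambda_{k+1}\|h\|\leq2\omega\|u\|$. Hence

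$$W(u_{k+1},\lambda_{k+1})\leq W(u',r)+\tfrac13\omega(r+s)\|u\|\leq W(u,s)-31^{-d}(r+s)\|u\|/72 .$$

Since $r+s\geq2/\kappa$ and $31^{-d}\|u\|/(4\kappa)\leq W(u,s)\leq\|u\|$, the run converges. □

**Remarks.**

(i) By corollary 3.1, the condition $\delta_k\to0$ is sufficient. The changes need not be summable, and $G_k$ need not have a limit.

(ii) Given vectors $v\neq0$ and $w$, a multiple $\Delta$ of a Householder reflection or of the identity satisfies $(I+\Delta)v=w$ and $\|\Delta\|=\|w-v\|/\|v\|$. We take this device from [6, lemma 2.3]. It shows that solving $Gz_k=-g_k$ with relative error $\varepsilon\leq1/2$ in the $G$-norm amounts to an exact solve with some $G_k$ satisfying $\operatorname{dist}(G_k,G)\leq2\varepsilon$. After a common rescaling, theorem 3.2 therefore covers inexact solves, with $3\kappa$ in place of $\kappa$.

## 4. Divergent examples

We now show that every order in $\kappa$ obtained in section 3 is sharp.

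**Theorem 4.1.** There are absolute constants $C$ and $\kappa_0$ such that the following hold for every $\kappa\geq\kappa_0$ and every SPD matrix $A$ of order $n$.

(i) If $n\geq2$, there is a divergent admissible run in which $G_k$ changes only at multiples of $T=\lfloor\frac15\kappa\log\kappa\rfloor$.

(ii) If $n\geq3$, there is a divergent admissible run with $\sigma_p\leq C\kappa^{-1/2-1/p}$ for all $1\leq p<\infty$. In this run, $\operatorname{dist}(G_k,G)\leq C\kappa^{-1/2}$ for all $k$, where $G$ is fixed and $G\preceq A\preceq\kappa G$.

(iii) If $n\geq4$, there is a divergent admissible run with $\delta_k\leq C/\kappa$ for all $k$.

It suffices to construct runs of (3) in dimensions 2, 3 and 4. Higher dimensions are obtained by padding $u_k$ with zeros and $B_k$ with an identity block. All asymptotic notation refers to $\kappa\to\infty$ and is uniform in the other data.

Each example spends most of its time near the unstable orbit on which the two ends of the spectrum are balanced [1,7,12]. To leave that orbit at a chosen time, we solve the recurrence

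$$\mu_k=\tfrac12(\mu_{k+1}-\mu_{k+2})+\phi_k,\qquad k<N, \tag{7}$$

backwards from given $\mu_N$ and $\mu_{N+1}$. For $\phi=0$ this is the two-dimensional recurrence of [1,2]. The roots of $2t^2-t+1$ are distinct and have modulus $2^{-1/2}$, so

$$|\mu_k|\leq C\,2^{-(N-k)/2}\big(|\mu_N|+|\mu_{N+1}|\big)+C\sum_{j=k}^{N-1}2^{-(j-k)/2}|\phi_j| . \tag{8}$$

For $\ell>0$, let $\bar\mu$ be the solution with $\phi=0$, $\bar\mu_N=-\ell$ and $\bar\mu_{N+1}=0$. Then $\bar\mu_{N-1}=-\ell/2$ and $\bar\mu_{N-2}=\ell/4$. By induction,

$$|\bar\mu_k|\leq\ell/2\qquad\text{for all }k<N. \tag{9}$$

### 4.1. Infrequent changes

*Proof of theorem 4.1(i).* Let $B=\operatorname{diag}(1,\kappa)$ and $q_k=\kappa u_{k,2}^2/u_{k,1}^2$. While $B$ is in use, (3) gives

$$\lambda_{k+1}=\frac{1+q_k}{1+\kappa q_k},\qquad q_{k+2}=\frac{q_{k+1}}{q_k^2}.$$

We use the first formula also to define $\lambda_0$ from a parameter $q_{-1}>0$. Then $\mu_k=\log q_k$, for $-1\leq k\leq T$, can be any solution of the homogeneous recurrence.

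Choose the solution with $\mu_{T-2}=-\log\kappa$ and $\mu_{T-1}=\mu_{-1}$. It exists because, by (8), $\mu_{-1}$ is a linear function of $\mu_{T-2}$ and $\mu_{T-1}$ with coefficients $O(2^{-T/2})$. It differs by $O(2^{-T/2}\log\kappa)$ from $\bar\mu$, taken with $N=T-2$ and $\ell=\log\kappa$. Thus

$$\lambda_T=\lambda_0,\qquad\lambda_{T-1}=\tfrac12+o(1),\qquad q_T=(1+o(1))\kappa^2 .$$

By (9), $\lambda_k=O(\kappa^{-1/2})$ for $k\leq T-2$. By (8), $\lambda_k=2/\kappa+O(\kappa^{-2})$ for all but the last $O(\log\kappa)$ of these indices. Therefore

$$|u_{T,2}|=\sqrt{q_T/\kappa}\;|u_{0,1}|\prod_{k<T}(1-\lambda_k)=\big(\tfrac12+o(1)\big)\sqrt\kappa\,e^{-2T/\kappa}\|u_0\|=\big(\tfrac12+o(1)\big)\kappa^{1/10}\|u_0\| .$$

For large $\kappa$ we thus have $u_T=\beta Qu_0$, with $\beta>1$ and $Q$ a rotation. Set $B_k=Q^jBQ^{-j}$ for $jT\leq k<(j+1)T$. Then $u_{jT}=\beta^jQ^ju_0$ for all $j$. □

### 4.2. Steering the iteration

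The remaining examples use small changes only. Put $\Lambda=\kappa/6$ and consider reference matrices

$$D=\operatorname{diag}(H,\Lambda,2\Lambda),$$

where $H$ is diagonal, of order 1 or 2, with entries in $[1,9]$. We describe a state $(u,\lambda)$ as $(a,b,c;\lambda)$, where $v=D^{1/2}u=(a,b,c)$. Thus $a=H^{1/2}y$, where $y$ is the first block of $u$.

A *control of size* $\varepsilon\leq1/2$ is a vector $w$ with $\|w-v\|\leq\varepsilon\|v\|$. Take $\Delta$ as in remark (ii) and put $B=D^{1/2}(I+\Delta)D^{1/2}$. Then $\operatorname{dist}(B,D)\leq2\varepsilon$, and the step (3) reads

$$v^+=v-\lambda Dw,\qquad\lambda^+=\frac{v^tw}{w^tDw}. \tag{10}$$

The step is *free* if $w=v$. All these matrices $B$ have their spectra in $[1/2,3\Lambda]$. Doubling every $B_k$ and halving every $\lambda_k$ leaves $u_k$ and $\delta_k$ unchanged. It turns any such run that starts with $\lambda=1/\Lambda$ into an admissible one.

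The first lemma holds the iteration at short steplengths while $H$ drifts.

**Lemma 4.1.** Let $\Lambda/100\leq N\leq\Lambda$, and let $H_0,\dots,H_N$ be as above, with $\|H_{k+1}-H_k\|\leq500/\Lambda$. Let $y_0\neq0$ and $a_0=H_0^{1/2}y_0$. For large $\Lambda$, there are $c_0=O(\|a_0\|)$ and $\lambda_0=\Lambda^{-1}+O(\Lambda^{-2})$ with the following property. Starting from $(a_0,0,c_0;\lambda_0)$ and using $H_k$ at step $k$, $N$ free steps and one step with a control of size $1/\Lambda$ lead to a state with $b=c=0$, with $\Lambda\lambda=1+o(1)$, and with

$$y_{N+1,i}=(1+o(1))\exp\Big(-\frac1\Lambda\sum_{k=0}^N(H_k)_{ii}\Big)y_{0,i}. \tag{11}$$

*Proof.* Take $\ell=\log\Lambda$ and fix $\mu_N=-\ell$, $\mu_{N+1}=0$. Let $K$ be the cube given by $|\mu_k-\bar\mu_k|\leq1$ for $0\leq k<N$. For $\mu\in K$ define

$$\lambda_k=\frac{1+e^{\mu_k}}{2\Lambda},\qquad y_{k+1}=(I-\lambda_kH_k)y_k,$$

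$$E_k=y_k^tH_k(I-\lambda_{k+1}H_k)y_k\quad(k\leq N),\qquad\phi_k=\tfrac12\log\frac{E_{k+1}}{E_k}\quad(k<N).$$

By (9), $1/(2\Lambda)\leq\lambda_k=O(\Lambda^{-1/2})$, so $E_k>0$. Comparing $E_{k+1}$ with $E_k$ coordinate by coordinate gives

$$\phi_k=O(\lambda_k+\lambda_{k+1}+\lambda_{k+2})=O(\Lambda^{-1/2}).$$

Solve (7) with these $\phi_k$ and the fixed terminal values. By (8), the solution is within $O(\Lambda^{-1/2})$ of $\bar\mu$. We have thus defined a continuous map of $K$ into itself. Let $\mu$ be a fixed point, which exists by Brouwer's theorem.

Set $c_0=(E_0e^{-\mu_1})^{1/2}$ and $c_{k+1}=(1-2\Lambda\lambda_k)c_k=-e^{\mu_k}c_k$ for $k<N$. Induction using (7) gives

$$e^{\mu_{k+1}}c_k^2=E_k\qquad(0\leq k\leq N).$$

For $v_k=(H_k^{1/2}y_k,0,c_k)$, this says that $v_k^t(I-\lambda_{k+1}D_k)v_k=0$. Hence free steps generate exactly the prescribed steplengths.

At step $N$ use the control $w=(a_N,0,c_N/(1+\Lambda^{-1}))$. Since $2\Lambda\lambda_N=1+\Lambda^{-1}$, it annihilates the last coordinate. It leaves $y_{N+1}$ as defined above, and it changes the next steplength $1/\Lambda$ by a factor $1+O(\Lambda^{-1})$.

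It remains to estimate the steplengths. By (8), $\bar\mu_k=O(1)$ except at the last $O(\log\Lambda)$ indices, and so $\phi_k=O(\Lambda^{-1})$ except at the last $O(\log\Lambda)$ indices. A second use of (8) gives $\mu_k=O(\Lambda^{-1})$, again with $O(\log\Lambda)$ final exceptions. Consequently $\lambda_0=\Lambda^{-1}+O(\Lambda^{-2})$, $c_0=O(\|a_0\|)$, and

$$\sum_{k\leq N}|\lambda_k-\Lambda^{-1}|+\sum_{k\leq N}\lambda_k^2=O(\Lambda^{-1/2}\log\Lambda).$$

This proves (11). □

The second lemma uses a large middle coordinate to reach exactly the starting state required by lemma 4.1.

**Lemma 4.2.** Fix $H$ and a state $(a,b,0;\lambda)$ with $b\neq0$ and $\Lambda\lambda\geq2$. Put $\hat a=(I-\lambda H)a$ and $\hat b=(1-\lambda\Lambda)b$. Let $(a_*,0,c_*;\lambda_*)$ be a target state. Assume that

$$\|a\|=O(\Lambda^{-1/2}|b|),\qquad\|\hat a\|+\|a_*\|+|c_*|=O(|\hat b|/\Lambda),\qquad\lambda_*=\Lambda^{-1}+O(\Lambda^{-2}),$$

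and that $\varepsilon=\Lambda^{-1}+\Lambda\|a_*-\hat a\|/|\hat b|$ is $o(1)$. Then, for large $\Lambda$, two steps with controls of size $O(\varepsilon)$ reach the target.

*Proof.* First use $w=(a,\theta b,0)$ with $|\theta-1|\leq R/\Lambda$, where the constant $R$ is chosen below. By (10), the result is $v'=(\hat a,b',0)$, with

$$b'=(1+o(1))\hat b,\qquad\lambda'=\frac{\|a\|^2+\theta b^2}{a^tHa+\Lambda\theta^2b^2}=\frac{1+O(\Lambda^{-1})}{\theta\Lambda}.$$

Let $v_*=(a_*,0,c_*)$, and next use $w'=(\lambda'D)^{-1}(v'-v_*)$. This step lands at $v_*$, and its new steplength is

$$\lambda''=\lambda'\,\frac{v'^tD^{-1}(v'-v_*)}{(v'-v_*)^tD^{-1}(v'-v_*)}.$$

The numerator and the denominator both equal $b'^2/\Lambda+O(\hat b^2/\Lambda^2)$. Hence $\theta\Lambda\lambda''=1+O(\Lambda^{-1})$, with a constant that is independent of $R$ once $\Lambda$ is large. For a sufficiently large fixed $R$, the values of $\lambda''$ at $\theta=1\pm R/\Lambda$ lie on opposite sides of $\lambda_*$. By continuity, some $\theta$ gives $\lambda''=\lambda_*$.

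The first control has size $O(\Lambda^{-1})$. For the second,

$$w'-v'=\Big((\lambda'H)^{-1}(\hat a-a_*)-\hat a,\ \big((\lambda'\Lambda)^{-1}-1\big)b',\ -\frac{c_*}{2\Lambda\lambda'}\Big),$$

whose norm is $O(\Lambda\|a_*-\hat a\|+|\hat b|/\Lambda)=O(\varepsilon\|v'\|)$. □

### 4.3. Small isolated changes

*Proof of theorem 4.1(ii).* Let $H=1$ throughout. Start from $(1,0,0;\lambda)$ with $\frac12\leq\Lambda\lambda\leq2$.

The control $w=(1,\Lambda^{-1/2},0)$ leads to the state $(1-\lambda,-\lambda\Lambda^{1/2},0;\frac12)$. After one free step, $a=\frac12+o(1)$, $|b|$ has order $\Lambda^{1/2}$, and the steplength lies in $[\frac15-o(1),\frac45+o(1)]$. At this state, $\hat a=O(1)$ and $|\hat b|$ has order $\Lambda^{3/2}$.

Take as target the starting state of lemma 4.1 for $y_0=6$ and $N=\lfloor\Lambda\rfloor$. Lemma 4.2 reaches it with two controls of size $O(\Lambda^{-1/2})$. Lemma 4.1 then leads to

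$$\big(6/e+o(1),\,0,\,0;\ (1+o(1))/\Lambda\big).$$

This is a state of the initial kind, with the vector multiplied by more than 2. Since (3) is homogeneous in $u$, the cycle can be repeated forever, and the run diverges.

Each cycle has $N+5$ steps, of which only four are controlled, with size $O(\Lambda^{-1/2})$. Hence $\operatorname{dist}(B_k,D)=O(\Lambda^{-1/2})$ for all $k$, and at most eight of the $\delta_k$ per cycle are nonzero. This gives $\sigma_p=O(\Lambda^{-1/2-1/p})$. □

### 4.4. Slow drift

Here two nearly equal long steps, as in [11], move the error to a larger eigenvalue and amplify it. The drift then exchanges the two eigenvalues of $H$, so that the amplification can be repeated.

*Proof of theorem 4.1(iii).* Fix a small absolute constant $\zeta>0$. Start with

$$H=\operatorname{diag}(1,9),\qquad y=(3,\tfrac13+\xi),\quad|\xi|\leq\zeta,\qquad b=c=0,\qquad\tfrac12\leq\Lambda\lambda\leq2. \tag{12}$$

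Take a free step, a step with $w=(a,\Lambda^{-1},0)$, and another free step. The coordinate $c$ stays zero. By (10), the other quantities have the following values, up to relative errors $O(\zeta)+o(1)$.

| After step | $a$ | $b$ | $\lambda$ |
|---|---|---|---|
| 1 | $(3,\,1)$ | $0$ | $5/9$ |
| 2 | $(4/3,\,-4)$ | $-5/9$ | $5/9$ |
| 3 | $(16/27,\,16)$ | $25\Lambda/81$ | $58.6/\Lambda$ |

At the last state, $|\hat b|$ has order $\Lambda$. Put $y_0=H^{-1/2}\hat a$, which equals $(16/27,\,16/3)$ up to the same errors.

We next choose the path $H_0,\dots,H_N$. It moves linearly from $\operatorname{diag}(1,9)$ to $\operatorname{diag}(9,1)$ in $\lceil\Lambda/60\rceil$ increments, and it rests for $j$ further steps at one of the two ends. By symmetry, the linear part contributes equally to the two exponents in (11). The resting part multiplies the ratio $y_1/y_2$ by $e^{\pm8j/\Lambda}$, with the sign determined by the chosen end.

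Since $y_{0,1}/y_{0,2}=\frac19+O(\zeta)+o(1)$, we can choose that end and an integer $j=(O(\zeta)+o(1))\Lambda$ so that (11) gives

$$y_{N+1,1}/y_{N+1,2}=\tfrac19+o(1).$$

For small $\zeta$ and large $\Lambda$ we have $N+1\leq\Lambda/30$, and therefore

$$y_{N+1,2}\geq\big(\tfrac{16}3-O(\zeta)-o(1)\big)e^{-3/10}>3.6 .$$

Lemma 4.1 supplies the starting state $(\hat a,0,c_0;\lambda_0)$ for this path. Lemma 4.2, with $a_*=\hat a$, reaches it using controls of size $O(\Lambda^{-1})$.

At the end of the path, relabel the first two coordinates in reverse order and divide the vector by $y_{N+1,2}/3>1.2$. For large $\Lambda$ the result again satisfies (12). Repeating the cycle therefore gives a divergent run.

Every control has size $O(\Lambda^{-1})$, and consecutive reference matrices are at distance $O(\Lambda^{-1})$. Hence $\delta_k=O(\kappa^{-1})$ for all $k$. □

## 5. Final remarks

For an unsafeguarded spectral steplength, uniformly good preconditioners are not enough, even on a quadratic. Estimate (5) limits how they may vary, and theorem 4.1 shows that its consequences have the right order for every $\ell^p$ speed and for the refresh interval. The line search of [8] is thus needed to cope with a changing preconditioner, and not only with a nonquadratic objective.

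The thresholds describe the worst case. Our divergent runs are finely tuned, and we make no claim about typical behavior. The convergence results are proved for quadratics only.

One gap remains. The order $\kappa^{-1/2}$ in theorem 3.2 is sharp for each fixed $n\geq3$, but its constant depends on the number of distinct eigenvalues. For a tolerance valid in all dimensions at once, corollary 3.1(i) and theorem 4.1(ii) show only that the order lies between $\kappa^{-1}$ and $\kappa^{-1/2}$.
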